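\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sectionbib]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{url}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\rgrad}{grad}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\mainmatter
\title{Two Regimes in the Worst-Case Rate of Block-Coordinate Minimization
for SDPs with Block-Diagonal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Regimes for Block-Coordinate Minimization}
\institute{}
\maketitle

\begin{abstract}
Block-coordinate minimization (BCM) is a simple method for the rank-$r$
Burer--Monteiro form of a semidefinite program (SDP) with $n$ diagonal
identity blocks of size $d$. Tian, Khosoussi and How showed that it brings the
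squared gradient norm below $\epsilon$ in $O(1/\epsilon)$ iterations. We show
that the room for improvement is governed by $nd^2$, the order of the number
of constraints. Fix $2\le d\le r$ and a small initial optimality gap, and
normalize the cost. There are instances with only $n=O(\log(1/\epsilon))$
blocks on which BCM needs $\Omega(n/\epsilon)$ iterations in expectation, from
every point of a ball whose radius does not depend on $\epsilon$. For large
$n$, and with an arbitrarily small loss in the exponent, this lower bound
persists down to $\epsilon=2^{-cnd^2}$, where $c$ is an absolute constant. At
high enough accuracy, however, the rate improves quadratically on all
instances. If $2\le d\le r=O(d)$ and $n/d$ exceeds an absolute constant, the
worst-case expected number of iterations is $2^{\Theta(nd^2)}/\sqrt\epsilon$
for all sufficiently small $\epsilon$. For larger $r$, the exponents in our
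upper and lower bounds differ by a factor $O(\log n)$. The hard instances are
gear trains in which each block performs $\Omega(d^2)$ angle doublings on
average.
\end{abstract}

\subsection*{Notations and Preliminaries}
We write $X_{[i,j]}$ for the $d\times d$ blocks of a $dn\times dn$ matrix $X$.
The Frobenius, operator and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_2$
and $\norm{\cdot}_*$. The Stiefel manifold $\St(d,r)$ consists of the
$r\times d$ matrices with orthonormal columns, and $\Or(r)=\St(r,r)$. Its
normal space at $Y_i$ is $\{Y_i\Lambda:\Lambda=\Lambda^\top\}$. A point of a
product of Stiefel manifolds is written $Y=[Y_1\ \cdots\ Y_n]$. The Riemannian
gradient $\rgrad$ is the tangential part of the Euclidean gradient $\nabla$,
and a subscript selects some of its blocks. We identify $\R^2$ with
$\mathbb{C}$ and write $\ii=\sqrt{-1}$. The letters $c$ and $C$ denote positive
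absolute constants, which may differ between statements.

\section{Problem Formulation}
We study the following SDP, which covers the standard relaxations of Max-Cut
($d=1$) and of rotation synchronization ($d>1$) \cite{Boumal2015}.

\begin{problem}[SDP]
Given $Q\in\R^{dn\times dn}$, minimize $\tr(QX)$ subject to $X\succeq0$ and
$X_{[i,i]}=I_d$ for all $i\in[n]$.
\end{problem}

The substitution $X=Y^\top Y$ of \citet{BM2003} turns it into a smooth
non-convex problem.

\begin{problem}[rank-restricted SDP]\label{prob:bm}
Minimize $F(Y)=\tr(QY^\top Y)$ over $Y\in\St(d,r)^n$. The optimal value is
denoted by $F^\star$.
\end{problem}

\begin{remark}
Symmetrizing $Q$ and deleting its diagonal blocks changes $F$ by a constant.
We assume throughout that this has been done.
\end{remark}

\citet{Wang2017} and \citet{Erdogdu2018} analyzed block-coordinate
minimization (BCM) for Problem~\ref{prob:bm} with $d=1$, and \citet{Tian2019}
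treated general $d$. The global guarantee in \cite{Erdogdu2018,Tian2019} is
that $\norm{\rgrad F}^2$ falls below $\epsilon$ within $O(1/\epsilon)$
iterations. Later analyses of block methods on manifolds give the same order
\cite{Tian2021,Peng2023,Li2023}. For general smooth objectives this order is
optimal \cite{Carmon2020}, even in dimension seven \cite{Zhou2026}. Those
lower bounds do not apply here, since $F$ is a quadratic form and the manifold
is prescribed. Algebraic structure is in fact known to help. \citet{Josz2023}
proves that the gradient method needs $o(1/\sqrt\epsilon)$ iterations on each
fixed smooth definable function with bounded gradient trajectories.
\citet{DK2021} bound the length of polynomial gradient trajectories by an
exponential in the number of variables.

We prove that both rates occur for BCM, and we locate the change from one to
the other. Let $\Delta$ bound the initial gap, and normalize $Q$. Suppose that
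$2\le d\le r=O(d)$, that $n\ge Cd$, that $\Delta$ is small in terms of $n$ and
$d$, and that $\epsilon\le c\Delta^2$. Then the worst-case expected number of
iterations is, up to constant factors,
\begin{equation}\label{eq:summary}
 n\cdot\min\Big\{\frac{\Delta}{\epsilon},\
 \frac{2^{\Theta(nd^2)}}{\sqrt\epsilon}\Big\}.
\end{equation}
Theorem~\ref{thm:lower} also covers gaps that do not depend on $n$. We are not
aware of an earlier matching lower bound for BCM on Problem~\ref{prob:bm}, or
of an explicit $O(1/\sqrt\epsilon)$ bound that is uniform in $Q$.

The main work is in the lower bound. It uses a long valley produced by
repeated angle doubling, an idea familiar from Nesterov's
Chebyshev--Rosenbrock function \cite{Jarre2013}. To realize one doubling we use
Peaucellier's inversor, as in the universality theorem of \citet{KM2002} for
planar linkages. One doubling per block yields only $2^{\Omega(n)}$ in
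\eqref{eq:summary}, and one per column would yield $2^{\Omega(nd)}$. To reach
$2^{\Omega(nd^2)}$, we make orthonormality constraints multiply matrices. We
then extract quadratically many scalar products from each matrix product by a
degeneration due to \citet{Strassen1987}.

\section{Algorithm}
With the other blocks fixed, $F$ equals $2\langle G_i,Y_i\rangle$ plus a
constant, where $G_i=\sum_{j\ne i}Y_jQ_{[j,i]}$. A polar factor of $-G_i$
minimizes this function. Algorithm~\ref{alg:bcm} is the resulting method of
\cite{Tian2019}, with its two sampling schemes:
\begin{itemize}
\item[$\bullet$] Uniform sampling: $p_i=1/n$.
\item[$\bullet$] Importance sampling: $p_i=\norm{G_i}_*/\sum_j\norm{G_j}_*$.
\end{itemize}
Our results hold for any choice of the SVD. If every $G_i$ vanishes, the
iterate is critical and is left unchanged.

\begin{algorithm}[h]
\caption{BCM for Problem~\ref{prob:bm} \cite{Tian2019}}\label{alg:bcm}
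\begin{algorithmic}[1]
\State Start from $Y^0\in\St(d,r)^n$.
\For{$k=0,1,\dots$}
\State Draw $i$ with probability $p_i$, and compute a thin SVD $-G_i=USV^\top$.
\State Obtain $Y^{k+1}$ from $Y^k$ by replacing block $i$ with $Y_i^+=UV^\top$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}
Let $T_\epsilon=\min\{k:\norm{\rgrad F(Y^k)}^2\le\epsilon\}$, and put
\[
 C_0=\max_i\sum_j\norm{Q_{[j,i]}}_2,\qquad
 C_1=\max_i\sum_j\norm{Q_{[j,i]}}_*,\qquad
 C_2=\sum_{i,j}\norm{Q_{[i,j]}}_*.
\]
Thus $C_0\le C_1$ and $C_2\le nC_1$. For $F(Y^0)-F^\star\le\Delta$, the
iteration bounds in \cite{Tian2019} are $2dnC_1\Delta/\epsilon$ for uniform
sampling and $2dC_2\Delta/\epsilon$ for importance sampling.

Our upper bound rests on two lemmas. The first compares the decrease in one
iteration with the length of the step and with the gradient.

\begin{lemma}\label{lem:descent}
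Let $G_i\ne0$ and $\Sigma_i=(G_i^\top G_i)^{1/2}$. An update of block $i$
decreases $F$ by
\[
 \norm{(Y_i^+-Y_i)\Sigma_i^{1/2}}^2\ \ge\
 \frac{\norm{\rgrad_iF(Y)}^2}{4\norm{G_i}_2}.
\]
\end{lemma}

The second says that the gradient can be small only on a small set of levels.
It is a quantitative Sard theorem in the sense of \citet{Yomdin1983}. As in
\cite{DK2021}, we prove it by measuring an algebraic curve that meets almost
every such level. A bihomogeneous count makes the number of constraints govern
the exponent, as it does in other problems with few quadratic equations
\cite{Barvinok1997}.

\begin{lemma}\label{lem:sard}
Let $\bar r=\min\{r,dn\}$. For every $Q$ and $\delta>0$, the set
\[
 V_\delta=\{F(Y)-t:\ \norm{\rgrad F(Y)}\le\delta,\ 0\le t\le\delta\}
\]
has Lebesgue measure at most $(2\bar r/d)^{Cnd^2}\delta$.
\end{lemma}

We next describe the parts from which the hard instances are built. A
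\emph{linkage} is a finite list of blocks $Y_i\in\St(d_i,r)$ together with
linear equations $\Psi(Y)=YB=0$ among their columns. Its \emph{energy} is
$P=\norm{\Psi}^2$. A set $Z$ of solutions is \emph{regular} if it is an
embedded submanifold and, at each of its points, every tangent vector of the
product manifold that is annihilated by $\Psi$ is tangent to $Z$.

\begin{definition}
A \emph{gear} of ratio $R$ and slack $\beta\ge0$ is a linkage with blocks
$(A,u,y,v)$ and a regular set $Z$. Here $A\in\St(2,r)$, the input $u$ and the
output $v$ are unit vectors, and $y$ lists the other blocks. With
$z=A^\top u\in\mathbb{C}$, we require the following.
\begin{itemize}
\item[\rm(G1)] The projection of $Z$ to $(A,u)$ is a proper submersion onto
$\{|z|>1/4\}$.
\item[\rm(G2)] On $Z$ we have $v=Af(z/|z|)$, where
$f(e^{\ii\phi})=e^{\ii\varphi(\phi)}$ is a smooth circle map with
$|\varphi(\phi)-R\phi|\le1/10$ and $|\varphi'|\le R^{1+\beta}$.
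\item[\rm(G3)] At each point of $Z$, each unit tangent vector $\dot u$ extends
to a tangent vector $(0,\dot u,\dot y,\dot v)$ of $Z$ with
$\norm{\dot y}\le c_0$. The absolute constant $c_0$ is fixed in the proof of
Lemma~\ref{lem:gears}.
\end{itemize}
\end{definition}

For $\alpha\in[0,1]$, and with the absolute constant $c_*$ of
Lemma~\ref{lem:hadamard}, define
\begin{equation}\label{eq:omega}
 \omega=d^2\quad\text{if }\alpha>0,\qquad\qquad
 \omega=d^2e^{-c_*\sqrt{\log r}}\quad\text{if }\alpha=0.
\end{equation}
The next lemma supplies $\Omega(\omega)$ doublings per block.

\begin{lemma}\label{lem:gears}
Let $2\le d\le r$ and $\alpha\in[0,1]$. There is an integer
$q_*\ge c\,\omega r^3/d^2$ such that, for every $q\in[q_*]$, some gear of ratio
$2^q$ and slack $\alpha/2$ has at most $Cr^3/d^2$ blocks, each with at most $d$
columns.
\end{lemma}

The main results follow. The first removes the factor $d$ from the bounds of
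\cite{Tian2019} and adds the faster regime.

\begin{theorem}\label{thm:upper}
Let $1\le d\le r$ and $F(Y^0)-F^\star\le\Delta$. Put $M=nC_0$ for uniform
sampling and $M=C_2$ for importance sampling. Then
$\sum_{k\ge0}\E\norm{\rgrad F(Y^k)}^2\le4M\Delta$, and for every $\epsilon>0$,
\[
 \E\,T_\epsilon\le\min\Big\{\frac{4M\Delta}{\epsilon},\
 \Big(\frac{2\bar r}{d}\Big)^{Cnd^2}\frac{M}{\sqrt\epsilon}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $2\le d\le r$ and $\alpha\in[0,1]$, and let $\omega$ be as in
\eqref{eq:omega}. There are $\Delta_0,\rho>0$, depending only on
$(d,r,\alpha)$, with the following property. Suppose that
\[
 n\ge Cr^3/d^2,\qquad 0<\Delta\le\Delta_0,\qquad
 C\le\Delta/\sqrt\epsilon\le2^{cn\omega}.
\]
Then there are a cost $Q$ with $C_1\le4$ and a point $\hat Y\in\St(d,r)^n$ such
that every feasible $Y^0$ with $\norm{Y^0-\hat Y}\le\rho\sqrt\Delta$ satisfies
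$F(Y^0)-F^\star\le\Delta$ and, under either sampling scheme,
\[
 \mathbb{P}\Big[\,T_\epsilon\ge c\,\frac{n\Delta}{\epsilon}
 \Big(\frac{\Delta}{\sqrt\epsilon}\Big)^{-\alpha}\Big]\ge\frac12.
\]
Both conclusions remain true at every larger rank if zero rows are appended to
$Y^0$.
\end{theorem}

\begin{corollary}\label{cor:fixed}
Let $2\le d\le r$ and $n\ge Cd$. Under either sampling scheme, and for all
$\epsilon$ sufficiently small in terms of $n$ and $d$,
\[
 \frac{2^{cnd^2}}{\sqrt\epsilon}\ \le\
 \sup_{Q:\,C_1\le4}\ \sup_{Y^0}\ \E\,T_\epsilon\ \le\
 \frac{(2\bar r/d)^{Cnd^2}}{\sqrt\epsilon}.
\]
\end{corollary}

The instances of Theorem~\ref{thm:lower} have $M\le4n$. For $\alpha=0$ they
therefore attain the first bound of Theorem~\ref{thm:upper} up to an absolute
constant. Taking $\alpha=1/(nd^2)$ gives the same conclusion on the whole range
$C\le\Delta/\sqrt\epsilon\le2^{cnd^2}$, with $\Delta_0$ now depending on $n$.
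Applying this at rank $d$, with $\Delta$ reduced to $2^{cnd^2}\sqrt\epsilon$
when it is larger, gives the lower bound in \eqref{eq:summary}.

The lower bound also applies to the criterion used in \cite{Tian2019}, because
$\E\norm{\rgrad F(Y^k)}^2>\epsilon/2$ for every $k$ below the threshold in
Theorem~\ref{thm:lower}. Without the factor $n$, it holds for every order of
the updates, including cyclic and greedy orders.

\begin{remark}
These are worst-case statements, and we make no claim about random
initialization. For ranks so large that $n<Cr^3/d^2$, our starting points are
obtained by appending zero rows and are rank deficient. We have not estimated
$\Delta_0$. The case $n<Cd$ remains open, as does the factor
$\log(2\bar r/d)\le\log(2n)$ between the exponents in
Corollary~\ref{cor:fixed}.
\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Lemma~\ref{lem:descent}]
We drop the index $i$. The update satisfies $-G=Y^+\Sigma$, so the decrease is
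\[
 2\langle G,Y-Y^+\rangle=2\tr\Sigma-2\tr\big(\Sigma(Y^+)^\top Y\big)
 =\norm{(Y^+-Y)\Sigma^{1/2}}^2.
\]
Since $Y\Sigma$ is normal at $Y$, the block gradient is the tangential part of
$2(Y-Y^+)\Sigma$. Its squared norm is at most
$4\norm{\Sigma}_2\norm{(Y^+-Y)\Sigma^{1/2}}^2$, and
$\norm{\Sigma}_2=\norm{G}_2$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:sard}]
Let $\Lambda$ range over the symmetric block-diagonal matrices, a space of
dimension $m=nd(d+1)/2$. Then
$\norm{\rgrad F(Y)}=2\min_\Lambda\norm{Y(Q-\Lambda)}$. This quantity and $F$
depend only on $Y^\top Y$, so we may assume $r=\bar r$.

Put $x=(Y,w_1,w_2)\in\R^N$ with $N=ndr+2$. By Sard's theorem, there is
$\varrho\in(2,3)$ for which the $m$ Stiefel constraints and the equation
\[
 4\delta^{-2}\norm{Y(Q-\Lambda)}^2+w_1^2+w_2^2=\varrho
\]
have independent gradients on their solution set $\mathcal A$. Write these
equations as $f_j(x,\Lambda)=0$, $j\in[m+1]$. The manifold $\mathcal A$ is
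compact because $\norm{Y\Lambda}=\norm{\Lambda}$. For $H=F(Y)+\delta w_1$ we
have $V_\delta\subseteq H(\mathcal A)$. On $\mathcal A$ we have $|x_i|\le2$ and
$\norm{\rgrad F}\le2\delta$. Hence $|dH|\le2\delta\sum_i|dx_i|$ along
$\mathcal A$.

Choose a regular value $\ell$ of the map from $\mathcal A\times\R^{m+2}$ to
$\R^{N+m}$ given by
\[
 (x,\Lambda,\mu)\mapsto\mu_0\nabla H+\sum_{j=1}^{m+1}\mu_j\nabla f_j.
\]
Its preimage $\Gamma$ is a one-dimensional manifold. On each nonempty regular
level of $H|_{\mathcal A}$, a maximizer of $\langle\ell,\cdot\rangle$ has
Lagrange multipliers and thus gives a point of $\Gamma$. By Sard's theorem and
the area formula,
\[
 |H(\mathcal A)|\le\int_\Gamma|dH|
 \le2\delta\sum_{i=1}^N\int_{-2}^2\nu_i(t)\,dt,
\]
where $\nu_i(t)$ counts the points of $\Gamma$ with $x_i=t$ and $dx_i\ne0$.

These points are nonsingular solutions of $N+p$ polynomial equations in
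$x\in\R^N$ and $(\Lambda,\mu)\in\R^p$, where $p=2m+2$. The $N$ equations that
come from derivatives in $x$ have bidegree at most $(1,3)$. The other $p$ have
bidegree at most $(2,2)$. By the bihomogeneous B\'ezout theorem \cite{MS1987},
a system with bidegrees $(a_j,b_j)$ has at most as many isolated complex
solutions as the coefficient of $\xi^N\zeta^p$ in
$\prod_j(a_j\xi+b_j\zeta)$. Comparing this product with
$2^p(\xi+3\zeta)^{N+p}$ gives $\nu_i(t)\le6^p\binom{N+p}{p}$. Since
$N\le pr/d$ and $p\le4nd^2$, we conclude that
\[
 |V_\delta|\le8N(12er/d)^p\,\delta\le(2r/d)^{Cnd^2}\delta. \tag*{\qed}
\]
\end{proof}

\begin{proof}[Lemma~\ref{lem:gears}]
We first allow blocks with up to $r$ columns, and split them in Step~6.

Every gear contains a frame $O\in\Or(r)$ whose first two columns are equated
with $A$. The equations are equivariant under left multiplication by $\Or(r)$,
and $Z$ will be invariant. We may therefore analyze the equations with $O=I$
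and their linearizations with $\dot O=0$. Constant terms are then allowed,
because $OB=B$. We call the span of $A$ \emph{the plane}.

Every gear also contains an \emph{adapter}, which is a block in $\St(2,r)$
whose first column is equated with $u$. Its second column $\zeta$ will be
confined to the plane. As $\zeta\perp u$, this gives $\zeta=\pm\ii z/|z|$, and
we take the plus sign. For $z\ne0$, the linearized equations determine
$\dot\zeta$ from $\dot u$.

Let $s_0$ be the constant of Lemma~\ref{lem:hadamard}. Step~1 treats $r<4s_0$,
and Steps~2--5 treat $r\ge4s_0$.

\medskip\noindent\emph{Step 1: bounded $r$.}
Here $q_*=1$ suffices. To confine a unit vector to the plane, equate it with
the first column of a block in $\St(r-1,r)$, and equate the other columns of
that block with the last $r-2$ columns of $O$.

Let $w\in\mathbb C$ with $1/4<|w|<7/4$. The equation $w=p+\frac34p'$ has two
solutions in planar unit vectors, one on each side of the line through $w$.
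Both are nonsingular, because $p$ and $p'$ are not parallel. They satisfy
$2\langle w,p_\pm\rangle=|w|^2+7/16$, so
\[
 1/\bar w=\tfrac{16}{7}\,(p_++p_--w).
\]
Thus four more planar unit vectors make $1/\bar w$ a linear combination of
columns. Apply this to $w_\pm=1\pm\zeta/2$, and then to
\[
 w_0=\tfrac12\big(1/\bar w_++1/\bar w_-\big)=\big(1-\bar\zeta^2/4\big)^{-1}.
\]
All three moduli lie in $[1/2,3/2]$. Finally impose $v=4(1/\bar w_0-1)$, which
equals $-\zeta^2=(z/|z|)^2$.

On the chosen branches, all blocks are smooth functions of $(O,u)$ for
$z\ne0$, and the linearized equations determine their velocities. Restricting
to $|z|>1/4$ gives a gear of ratio $2$ and slack $0$. By compactness, (G3)
holds with a finite constant.

\medskip\noindent\emph{Step 2: matrix variables.}
Let $s=\lfloor r/4\rfloor$, and let $O_1,\dots,O_4$ be the first four groups
of $s$ columns of $O$. Take a block in $\Or(r)$ and equate its columns outside
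group $a$ with those of $O$. Its group $a$ is then $O_aV$ with $V\in\Or(s)$
arbitrary, and the linearized equations allow exactly the tangent vectors of
$\Or(s)$.

With three such blocks and the map $\pi$ of Lemma~\ref{lem:three}, define
\[
 X=\gamma^{-1}\pi(V_1,V_2,V_3).
\]
The columns of $O_aX$ are linear combinations of columns of blocks. We call
$X$ a \emph{variable of type $a$}. The parameter $\gamma>0$ is chosen last.
Over any given bounded open set, and for small $\gamma$, the map
$(V_1,V_2,V_3)\mapsto X$ is a proper surjective submersion. Moreover, a
velocity $\dot X$ lifts to block velocities of size
$O(\gamma\norm{\dot X})$.

An \emph{expression} is a matrix with $s$ rows, each column of which is a
constant vector plus a linear combination of columns of type-1 variables. Any
expression can be equated with zero by a linkage equation.

\medskip\noindent\emph{Step 3: matrix products.}
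Let $U,V$ be $s\times s$ expressions. Take new variables $X,S_3,S_4$ of types
$2,3,4$, and equate a new block in $\St(2s,r)$ with
\[
 \big[\ \gamma O_1U+\gamma O_2+O_3S_3,\quad
        \gamma O_1V-\gamma O_2X+O_4S_4\ \big].
\]
The columns of this matrix are orthonormal exactly when $X=U^\top V$ and
\[
 S_3^\top S_3=I-\gamma^2(U^\top U+I),\qquad
 S_4^\top S_4=I-\gamma^2(V^\top V+X^\top X).
\]
For bounded $U,V$ and small $\gamma$, the right-hand sides are close to $I$.
Each $S_a$ is then an arbitrary $K_a\in\Or(s)$ times the square root of its
right-hand side. The map $S\mapsto S^\top S$ is a submersion onto the symmetric
matrices at invertible $S$, so the linearized equations have no further
solutions.

A second copy of this construction, with the same $X$ and with $(I,X')$ in
place of $(U,V)$, forces a new type-1 variable $X'$ to equal $U^\top V$. Hence
$O(1)$ blocks turn $U^\top V$ into an expression, without constraining $U$ or
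$V$. We call this one \emph{product}. Transposition, left multiplication by a
constant, and the inner product of two columns are special cases, after
padding with zero columns. If the $K_a$ are held fixed, bounded velocities of
$U$ and $V$ lift to block velocities of size $O(\gamma)$.

\medskip\noindent\emph{Step 4: many scalar products.}
Take $m$ and $\mathcal H(x,y)=\mathcal L_3(\mathcal L_1(x)^\top\mathcal L_2(y))$
from Lemma~\ref{lem:hadamard}, using part (a) if $\alpha>0$ and part (b) if
$\alpha=0$. Let $U,V$ be $s\times m$ expressions with rows $U_l,V_l$. We claim
that $4s$ products turn the matrix with rows $\mathcal H(U_l,V_l)$ into an
expression.

A right multiplication of $U$ yields the array
$a_{lij}=\mathcal L_1(U_l)_{ij}$, stored as $s^2$ columns indexed by $(i,j)$.
For each $j$, transpose the slice $(a_{lij})_{l,i}$. The new columns are
indexed by $(l,j)$, and they are the columns of the matrices
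$\mathcal L_1(U_l)$. This takes $s$ products. Another $s$ give the matrices
$\mathcal L_2(V_l)$, and another $s$ give
$\mathcal L_1(U_l)^\top\mathcal L_2(V_l)$ for all $l$. A further $s$
transpositions make $l$ the row index again. Then $\mathcal L_3$ acts by right
multiplication, which proves the claim.

\medskip\noindent\emph{Step 5: repeated squaring.}
Let $h=\lfloor m/2\rfloor$ and $q_*=sh$. Introduce complex unknowns $w_{l,t}$
for $l\in[s]$ and $0\le t\le h$. Store their real and imaginary parts as
$2(h+1)$ columns of $O(s)$ type-1 variables, with $l$ as the row index. For two
more columns $\zeta'$ and $v'$, impose $\zeta=O_1\zeta'$ and $v=O_1v'$. Use
left multiplications to set all but their first two coordinates to zero, so
that $\zeta$ and $v$ lie in the plane. Equate unused columns with zero. Now
impose
\begin{equation}\label{eq:squaring}
 w_{1,0}=\zeta,\qquad w_{l+1,0}=w_{l,h}\ \ (l<s),\qquad
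 w_{l,t+1}=w_{l,t}^2\ \ (t<h).
\end{equation}
The first two families need $O(1)$ left multiplications. In the third, write
$(a+\ii b)^2=(a+b)(a-b)+\ii(2a)b$, and evaluate the $2h\le m$ real products of
row $l$ by $\mathcal H$ as in Step~4. Any unused argument of $\mathcal H$ is
zero.

Suppose first that $\mathcal H$ is the entrywise product. Then
\eqref{eq:squaring} is a square triangular system whose Jacobian has unit
diagonal, and its solution is $w_{l,t}=\zeta^{2^{(l-1)h+t}}$. If $\mathcal H$
is only close to the entrywise product, the implicit function theorem gives a
nonsingular solution that is $C^1$-close to this one, uniformly on the circle
$|\zeta|=1$.

Given $q\in[q_*]$, let $w$ be an entry with $(l-1)h+t=q$. Impose
$\langle\ii w,v\rangle=0$, which takes $O(1)$ products. The solutions
$v=\pm w/|w|$ are nonsingular. For $R=2^q$ we have $\zeta^R=\pm(z/|z|)^R$ with
a fixed sign. So one choice of sign for $v$ gives (G2) with slack $\alpha/2$.
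When $\alpha>0$, this requires $\mathcal H$ to be close enough to the
entrywise product, and we fix it so.

On these branches, all variables of types 1 and 2 are smooth functions of
$\zeta$ that do not depend on $\gamma$, and $\norm{S_a}_2\le1$. Hence Steps~2
and~3 apply for all small $\gamma$. Let $Z$ consist of all solutions on these
branches with $|z|>1/4$. Given $(A,u)$, the remaining freedom consists of the
other columns of $O$, the factors $K_a$, and regular fibres of $\pi$. Each is
the fibre of a proper submersion, so $Z$ is a manifold that satisfies (G1). At
every stage the linearized equations allowed only the corresponding tangent
directions, so $Z$ is regular. For (G3), hold $O$ and the $K_a$ fixed. The
adapter then has speed at most $\sqrt{17}$, and the rest of $y$ has speed
$O(\gamma)$. We have used $O(r)$ blocks.

\medskip\noindent\emph{Step 6: splitting.}
Partition each block with more than $d$ columns into $O(r/d)$ groups of at most
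$\lfloor d/2\rfloor$ columns. Replace it by one block for each pair of groups,
and equate all copies of each group. Orthonormality and its linearization are
conditions on pairs of columns. Hence regularity, (G1) and (G2) are preserved.

The blocks $A,u,v$ and the adapter are not split, and the other speeds grow by
a factor independent of $\gamma$. For $r\ge4s_0$ and small $\gamma$, this gives
$\norm{\dot y}\le5$. Only finitely many pairs $(d,r)$ have $r<4s_0$, so one
absolute constant $c_0$ works in all cases.

There are now $O(r^3/d^2)$ blocks. For $r\ge4s_0$, Lemma~\ref{lem:hadamard}
gives $q_*\ge sm/3\ge c\,\omega r^3/d^2$. For $r<4s_0$, the bound
$q_*\ge c\,\omega r^3/d^2$ holds once $c\le(4s_0)^{-3}$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
Let $g_k=\norm{\rgrad F(Y^k)}$ and $D_k=F(Y^k)-F(Y^{k+1})$, and let $\E_k$
denote expectation given the past. Multiplication by $Y_j$ preserves singular
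values, so $\norm{G_i}_2\le C_0$ and $\sum_i\norm{G_i}_*\le C_2$. Under either
scheme, $p_i\ge\norm{G_i}_2/M$. Lemma~\ref{lem:descent} gives
$\E_kD_k\ge g_k^2/(4M)$. Summing over $k$ proves the first claim, and with it
$\E T_\epsilon\le4M\Delta/\epsilon$.

Now fix $\delta>0$ and put $\delta'=\sqrt d\,\delta$. Suppose that
$g_k\le\delta$. Since $\norm{\rgrad_iF}\le2\sqrt d\,\norm{G_i}_2$, the
right-hand side in Lemma~\ref{lem:descent} is at most $\delta'$. Hence
$D_k'=\min\{D_k,\delta'\}$ also satisfies $\E_kD_k'\ge g_k^2/(4M)$. The
intervals $(F(Y^k)-D_k',F(Y^k)]$ for such $k$ are disjoint subsets of
$V_{\delta'}$. With $B$ the constant of Lemma~\ref{lem:sard}, we obtain
\[
 \frac{\delta^2}{16M}\ \E\,\#\{k:\delta/2<g_k\le\delta\}\le B\sqrt d\,\delta.
\]
Summing the resulting counts over $\delta=2^j\sqrt\epsilon$, $j\ge1$, gives
$\E T_\epsilon\le16\sqrt d\,BM/\sqrt\epsilon$. The factor $16\sqrt d$ is
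absorbed by increasing $C$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
We connect gears in series and pull on the slow end. The gradient stays large
until the slow end has turned through a fixed angle, and this requires the fast
end to travel a long way.

Put $\beta=\alpha/2$, $c_1=1+c_0$ and $L=\Delta/\sqrt\epsilon$. Fix the finite
family of gears from Lemma~\ref{lem:gears}, and a constant $\kappa$ for which
Lemma~\ref{lem:local} holds for all of them. In this proof, ``small'' and
$O(\cdot)$ refer to constants that depend only on $(d,r,\alpha)$.

\medskip\noindent\emph{Step 1: the instance.}
Let $\Pi$ be the largest power of two with $\Pi^{1+\beta}\le L/(100c_1)$. For
large $C$,
\begin{equation}\label{eq:Pi}
 2\le\Pi\le2^{cn\omega},\qquad \Pi\ge L^{1-\beta}/(200c_1).
\end{equation}
Choose $J=\lceil(\log_2\Pi)/q_*\rceil$ gears whose ratios $R_j\ge2$ have
product $\Pi$. Gear $j$ has energy $P_j$, regular set $Z_j$ and blocks
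$x_j=(A_j,u_{j-1},y_j,u_j)$, so consecutive gears share one unit vector. By
Lemma~\ref{lem:gears}, the number of blocks is at most an absolute constant
times $\omega^{-1}\log_2\Pi+r^3/d^2$. This is at most $n/2$ for suitable $c$
and $C$. Add unused unit vectors until there are $\lfloor n/2\rfloor$ blocks,
and call them $Y_i$. Set $A_{J+1}=A_J$ and $z_j=A_j^\top u_{j-1}$ for
$j\in[J+1]$.

Give each block $Y_i$ a \emph{twin} $Y_i'$ of the same size. Let $W_i$ be
diagonal, with weight $1$ on the first two columns (or the only column) and
weight $1/d$ on the others. Thus $1\le\tr W_i\le3$. For $\eta,\theta\in(0,1]$,
define
\begin{align*}
 E&=\eta\norm{u_0-A_1e_1}^2
   +\sum_{j=1}^J\big(P_j(x_j)+\norm{A_{j+1}-A_j}^2\big),\\
 \Phi&=\theta E+\sum_i\norm{(Y_i-Y_i')W_i^{1/2}}^2.
\end{align*}
Pad each block to $d$ columns with \emph{idle} columns, which do not occur in
$\Phi$. If $n$ is odd, add one entirely idle block. Then $\Phi=\norm{YB}^2$ for
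some matrix $B$. Let $Q$ be $BB^\top$ with its diagonal blocks deleted, so that
$F-\Phi$ is constant.

Each block occurs in at most four terms of $E$. We can therefore fix
$\theta=\theta(d,r,\alpha)$ so that $\theta E$ contributes at most $1/(4d)$ to
$\sum_j\norm{Q_{[j,i]}}_*$, for every $i$ and every $\eta\le1$. It follows that
$C_1\le4$. Set $\eta=\Delta/\theta$, which is small if $\Delta_0$ is.

On the non-idle columns, $G_i=-Y_i'W_i+H_i$ with $\norm{H_i}_*\le1/(4d)$. The
same holds for twins, with the roles exchanged. Hence
$3/4\le\norm{G_i}_*\le13/4$ for every non-idle block, and $p_i\le5/n$ under
both schemes once $n\ge8$. Also $\norm{G_i\xi}\ge\frac12\norm{W_i\xi}$ for all
$\xi$. Operator monotonicity of the square root gives $\Sigma_i\succeq W_i/2$.
By Lemma~\ref{lem:descent}, an update of block $i$ decreases $F$ by at least
\begin{equation}\label{eq:step}
 \tfrac12\norm{(Y_i^+-Y_i)W_i^{1/2}}^2.
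\end{equation}

Choose $\hat Y$ with all $A_j$ equal, with $u_0=A_1(\cos1,\sin1)^\top$, with
$x_j\in Z_j$ for all $j$, and with $Y_i'=Y_i$. Then
$\Phi(\hat Y)=(2-2\cos1)\Delta<0.92\Delta$. Since each block occurs in
boundedly many terms, $\sqrt\Phi$ is $O(1)$-Lipschitz. For small $\rho$, every
$Y^0$ in the theorem therefore has $\Phi(Y^0)\le\Delta$ and
$|\arg z_1-1|\le0.01$. As $\Phi\ge0$, its gap is at most $\Delta$. All later
iterates satisfy $E\le\eta$. By \eqref{eq:step}, each update moves the non-idle
columns by $O(\sqrt\eta)$.

\medskip\noindent\emph{Step 2: the gears stay engaged.}
We claim that at every iterate each $x_j$ satisfies the hypotheses of
Lemma~\ref{lem:local}, namely $|z_j|\ge1/3$ and $\dist(x_j,Z_j')\le1/\kappa$.
This holds at $Y^0$ if $\rho$ is small. Suppose that it holds at some iterate.
The lemma then gives $\dist(x_j,Z_j')\le\sqrt{\kappa\eta}$. The first term of
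$E$ gives $\operatorname{Re}z_1\ge1/2$. Let $f_j\in\mathbb C$ be the value of
the circle map of gear $j$ at $z_j/|z_j|$. By the lemma and (G2),
\[
 \norm{u_j-A_{j+1}f_j}\le\sigma_j:=\sqrt{\kappa P_j}+\norm{A_{j+1}-A_j},
 \qquad\sum_j\sigma_j^2\le(\kappa+1)\eta.
\]
Hence $|z_{j+1}-f_j|\le\sigma_j$ and
$|z_{j+1}|\ge\langle u_j,A_{j+1}f_j\rangle\ge1-\sigma_j^2/2$. For small $\eta$,
\begin{equation}\label{eq:moduli}
 |z_1|\ge\tfrac12,\qquad |z_j|\ge0.9\ \ (j\ge2),\qquad
 \prod_{j=1}^J|z_j|\ge\tfrac14.
\end{equation}
Both hypotheses thus hold with room to spare. The next update has size
$O(\sqrt\eta)$, so they hold at the next iterate too.

\medskip\noindent\emph{Step 3: winding.}
By Step~2 and (G2), $\arg z_{j+1}-R_j\arg z_j$ is always within $1/5$ of a
multiple of $2\pi$. Choose real arguments $\phi_j$ of $z_j$ at $Y^0$ with
$|\phi_1-1|\le0.01$ and $|\phi_{j+1}-R_j\phi_j|\le1/5$. Continue them along the
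iterates with increments $O(\sqrt\eta)$. Each difference $\phi_{j+1}-R_j\phi_j$
changes by $O(\sqrt\eta)$ in one update, so it stays in $[-1/5,1/5]$.
Consequently
\[
 \Big|\frac{\phi_{J+1}}{\Pi}-\phi_1\Big|
 \le\sum_{j=1}^J\frac{|\phi_{j+1}-R_j\phi_j|}{R_1\cdots R_j}\le\frac15.
\]
Call an iterate \emph{early} if $\phi_{J+1}$ is within $\Pi/4$ of its initial
value. An early iterate has $|\phi_1-1|\le0.01+2/5+1/4=0.66$. Since
$\sin0.34>1/3$, it has $\operatorname{Im}z_1\ge1/6$. The gradient of the first
term of $E$ with respect to $u_0$ then has norm
\begin{equation}\label{eq:pull}
 2\eta\sqrt{1-(\operatorname{Re}z_1)^2}\ge\eta/3.
\end{equation}

\medskip\noindent\emph{Step 4: early iterates have a large gradient.}
Fix an early iterate. Let $\delta=\norm{\rgrad E}$, computed on the blocks
$Y_i$ without their idle columns. Put $a_j=\norm{\rgrad_uP_j(x_j)}$,
$a_{J+1}=0$ and $b_j=a_j+2c_1\delta$. The components of $\rgrad E$ at $u_j$ and
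$y_j$ show that
\[
 \norm{\rgrad_vP_j}+c_0\norm{\rgrad_yP_j}
 \le a_{j+1}+c_1\delta=b_{j+1}-c_1\delta.
\]
Let $\mu_j=R_j^{1+\beta}|z_j|^{-1}(1+\kappa b_{j+1})$. Lemma~\ref{lem:local}
gives $a_j\le\mu_j(b_{j+1}-c_1\delta)$. Since $\mu_j\ge2$, this implies
$b_j\le\mu_jb_{j+1}$.

Suppose that $\delta\le\eta/(50c_1\Pi^{1+\beta})$. We show by downward
induction that
\begin{equation}\label{eq:force}
 b_j\le16c_1\delta\prod_{i=j}^JR_i^{1+\beta}\le0.32\cdot2^{1-j}\eta.
\end{equation}
The second inequality follows from the assumption and $R_i\ge2$. The first
holds for $j=J+1$. If \eqref{eq:force} holds at all indices above $j$, then
$\prod_{i\ge j}(1+\kappa b_{i+1})\le e^{\kappa\eta}\le2$. Together with
\eqref{eq:moduli}, this gives
$b_j\le b_{J+1}\prod_{i\ge j}\mu_i\le2c_1\delta\cdot4\cdot2
\prod_{i\ge j}R_i^{1+\beta}$, as required.

The component of $\rgrad E$ at $u_0$ and \eqref{eq:pull} now give
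$\eta/3\le a_1+\delta\le b_1\le0.32\eta$. This is a contradiction, so
$\delta>\eta/(50c_1\Pi^{1+\beta})$.

To pass from $E$ to $F$, write $\rgrad_iE=Y_iK_i+N_i$ with $K_i$ skew and
$Y_i^\top N_i=0$. The skew matrix
$\Omega_i=Y_iK_iY_i^\top+N_iY_i^\top-Y_iN_i^\top$ satisfies
$\Omega_iY_i=\rgrad_iE$ and $\norm{\Omega_i}^2\le2\norm{\rgrad_iE}^2$. Rotate
each padded block and its twin by $e^{t\Omega_i}$. The twin terms of $\Phi$ do
not change, so $F$ has derivative $\theta\delta^2$ at $t=0$. The velocity of
this motion has norm at most $2\delta$. Therefore
\[
 \norm{\rgrad F}\ge\frac{\theta\delta}{2}
 >\frac{\Delta}{100c_1\Pi^{1+\beta}}\ge\sqrt\epsilon.
\]

\medskip\noindent\emph{Step 5: counting iterations.}
Only updates of $u_J$ and $A_J$ change $\phi_{J+1}$, and both blocks have
$W_i=I$. If such an update has length $\lambda$, it changes $z_{J+1}$ by at
most $\lambda$. By \eqref{eq:moduli}, it changes $\phi_{J+1}$ by at most
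$2\lambda$. By \eqref{eq:step}, it decreases $F$ by at least $\lambda^2/2$. The
total decrease is at most $\Delta$. By Cauchy--Schwarz, $\nu$ such updates move
$\phi_{J+1}$ by at most $\sqrt{8\nu\Delta}$. So, whatever the order of the
updates, the iterates are early as long as $\nu\le\Pi^2/(128\Delta)$.

Let $K=\lfloor n\Pi^2/(2560\Delta)\rfloor$. The expected number of such updates
among the first $K$ is at most $10K/n\le\Pi^2/(256\Delta)$. By Markov's
inequality, $Y^0,\dots,Y^K$ are all early with probability at least $1/2$. On
this event, Step~4 and \eqref{eq:Pi} give
\[
 T_\epsilon\ge\frac{n\Pi^2}{2560\Delta}\ge c\,\frac{nL^{2-\alpha}}{\Delta}
 =c\,\frac{n\Delta}{\epsilon}\,L^{-\alpha}.
\]

Finally, append zero rows to $Y^0$. The non-idle columns are updated to
$-G_i\Sigma_i^{-1}$. They therefore keep these zero rows and evolve as before,
with the same sampling probabilities. The rotation argument in Step~4 and the
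inequality $\Phi\ge0$ hold at any larger rank. Hence both conclusions
persist. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:fixed}]
The upper bound follows from Theorem~\ref{thm:upper} and $M\le4n$. For the
lower bound, apply Theorem~\ref{thm:lower} at rank $d$ with $\alpha=1/2$ and
$\Delta=2^{cnd^2}\sqrt\epsilon$, and append $r-d$ zero rows. The hypotheses
hold if $n/d$ is large and $\epsilon$ is small. We obtain
$\E T_\epsilon\ge\frac12cn\,2^{cnd^2/2}/\sqrt\epsilon$, and it remains to
adjust the constants. \qed
\end{proof}

\section{Miscellaneous Lemmas}

\begin{lemma}\label{lem:three}
For $s\ge3$ there are $D_2,D_3,X_0\in\R^{s\times s}$ such that the map
\[
 \pi:\Or(s)^3\to\R^{s\times s},\qquad
 \pi(V_1,V_2,V_3)=V_1+V_2D_2+V_3D_3-X_0,
\]
attains every point of some closed ball around $0$, and each of these points is
a regular value.
\end{lemma}

\begin{proof}
Let $D_2=\operatorname{diag}(1,\dots,s)$, and let $D_3$ be the cyclic shift.
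Suppose that $N$ is orthogonal to the range of $d\pi$ at $(I,I,I)$. Then $N$,
$ND_2$ and $ND_3^\top$ are symmetric. The first two conditions make $N$
diagonal. Since $s\ge3$, the third then gives $N=0$. So the image of $\pi$ has
nonempty interior. By Sard's theorem, we can choose $X_0$ so that $0$ is a
regular value in this interior. The regular values form an open set because the
domain is compact. \qed
\end{proof}

The next lemma is known, and we include the short proof. Part (a) is a simple
form of Strassen's degeneration \cite{Strassen1987}. Part (b) uses
progression-free sets in the manner of \citet{CW1990}.

\begin{lemma}\label{lem:hadamard}
There are absolute constants $s_0\ge4$ and $c_*>0$ such that the following
holds for $s\ge s_0$. Consider the bilinear maps
$\mathcal H(x,y)=\mathcal L_3(\mathcal L_1(x)^\top\mathcal L_2(y))$, where
$\mathcal L_1,\mathcal L_2:\R^m\to\R^{s\times s}$ and
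$\mathcal L_3:\R^{s\times s}\to\R^m$ are linear.
\begin{itemize}
\item[\rm(a)] For $m=\lfloor s/2\rfloor^2$, such maps come arbitrarily close to
the entrywise product.
\item[\rm(b)] For some $m$ with
$\max\{2,s^2e^{-c_*\sqrt{\log s}}\}\le m\le s^2$, one such map equals the
entrywise product.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\lfloor s/2\rfloor$. Index the coordinates of $\R^m$ by a set
$\mathcal I\subseteq[p]^2$, and extend vectors by zero outside $\mathcal I$.
For $\tau>0$, put
\[
 \mathcal L_1(x)_{li}=\tau^{l^2-2li}x_{i,l-i},\quad
 \mathcal L_2(y)_{lj}=\tau^{-2lj}y_{l-j,j},\quad
 \mathcal L_3(X)_{ij}=\tau^{(i+j)^2}X_{ij}.
\]
For $(i,j)\in\mathcal I$ this gives
\[
 \mathcal H(x,y)_{ij}=\sum_{l=1}^s\tau^{(l-i-j)^2}x_{i,l-i}\,y_{l-j,j}.
\]
The term $l=i+j$ is $x_{ij}y_{ij}$. Taking $\mathcal I=[p]^2$ and $\tau\to0$
proves (a).

By Behrend's theorem \cite{Behrend1946}, for large $p$ there is a set
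$\mathcal B\subseteq[\lfloor p/2\rfloor]$ of size at least
$pe^{-C\sqrt{\log p}}$ with no nontrivial three-term arithmetic progression.
Let $\mathcal I=\{(i,j)\in[p]^2:i-j\in\mathcal B\}$, so that
$|\mathcal I|\ge p|\mathcal B|/2$. The term $l=i+j+t$ can be nonzero only if
$i-j-t$, $i-j$ and $i-j+t$ all lie in $\mathcal B$. This forces $t=0$ and
proves (b). \qed
\end{proof}

\begin{lemma}\label{lem:local}
Consider a gear of ratio $R\ge1$ and slack $\beta$, and let $Z'$ be the part of
$Z$ where $|z|\ge1/3$. There is $\kappa\ge1$ with the following property. Let
$x=(A,u,y,v)$ be a point of the product manifold with $|z|\ge1/3$ and
$\dist(x,Z')\le1/\kappa$. Then some $\bar x\in Z'$ with the same $(A,u)$
satisfies $\norm{x-\bar x}^2\le\kappa P(x)$. Moreover,
\[
 \norm{\rgrad_uP(x)}\le\frac{R^{1+\beta}}{|z|}\,t\,(1+\kappa t),
 \qquad t=\norm{\rgrad_vP(x)}+c_0\norm{\rgrad_yP(x)}.
\]
\end{lemma}

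\begin{proof}
The set $Z'$ is compact by (G1). All implied constants below depend only on the
gear. Let $\bar x$ be a point nearest to $x$ in the fibre of $Z$ over $(A,u)$,
and put $\sigma=\norm{x-\bar x}$. A submersion has a local section through each
point. By compactness, $\sigma\to0$ uniformly as $\dist(x,Z')\to0$, so we may
assume that $\sigma$ is small.

Let $\xi$ be the projection of $x-\bar x$ onto the tangent space of the product
manifold at $\bar x$. Then $x-\bar x=\xi+O(\sigma^2)$. The vector $\xi$ has no
$(A,u)$-component and is orthogonal to the fibre. By regularity, $\Psi$ is
injective on the space of such vectors. These spaces form a vector bundle over
$Z'$, so the injectivity is uniform. Since $\Psi(x)=\Psi(x-\bar x)$, we get
$P(x)=\Theta(\sigma^2)$ and $\norm{\nabla P(x)}=O(\sigma)$. This proves the
first claim.

Next, $\langle\nabla P(x),x-\bar x\rangle=2P(x)$. The vector $x-\bar x$ has
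only $(y,v)$-components, and its normal part at $x$ is $O(\sigma^2)$. Hence
$\sigma\norm{\rgrad_{y,v}P(x)}\ge2P(x)-O(\sigma^3)$, which gives $\sigma=O(t)$.

Let $\dot u$ be a unit tangent vector at $u$, and let
$\chi=(0,\dot u,\dot y,\dot v)$ be its extension at $\bar x$ from (G3). By
(G2), $\norm{\dot v}\le R^{1+\beta}/|z|$. Since $\Psi(\chi)=0$, we have
$\langle\nabla P(x),\chi\rangle=0$. The normal part of $\chi$ at $x$ is
$O(\sigma)$, so $\langle\rgrad P(x),\chi\rangle=O(\sigma^2)=O(t^2)$. Thus
\[
 |\langle\rgrad_uP,\dot u\rangle|
 \le\frac{R^{1+\beta}}{|z|}\norm{\rgrad_vP}+c_0\norm{\rgrad_yP}+O(t^2).
\]
Maximizing over $\dot u$ and using $R^{1+\beta}/|z|\ge1$ proves the second
claim. \qed
\end{proof}

\end{document}
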